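\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Convergence Proof for a Relaxed-Projection Splitting Algorithm in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the convergence theorem of Bello Cruz and D\'iaz Mill\'an for their relaxed-projection splitting method for monotone variational inequalities. The theorem says that the averaged iterates converge weakly to a solution, and that this solution is the strong limit of the projections of the unaveraged iterates onto the solution set. Under the original hypotheses, we obtain both assertions from one inequality. No feasibility estimate for the averages, Opial-type lemma or theorem on quasi-Fej\'er sequences is needed. In particular, we avoid a lemma of the original proof which, as stated, fails in infinite dimension.
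\end{abstract}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space, and $P_S$ is the orthogonal projection onto a nonempty, closed and convex set $S\subseteq\HH$. An operator $B:\HH\rightrightarrows\HH$ is called monotone when $\la u-v,x-y\ra\ge0$ for any two pairs $(x,u)$ and $(y,v)$ of its graph $\Gr(B)$. It is called maximal monotone when, in addition, no pair can be added to the graph without destroying this property.

Let $T_1,\ldots,T_m$ be maximal monotone operators with $\dom(T_i)=\HH$, and put $T:=T_1+\cdots+T_m$. Let $c:\HH\to\RR$ be convex and continuous, and put $C:=\{x\in\HH: c(x)\le0\}$. We are concerned with the variational inequality
\begin{equation}\label{problem}
\text{find } x_*\in C \text{ and } u_*\in T(x_*) \text{ with } \la u_*,x-x_*\ra\ge0 \text{ for every } x\in C.
\end{equation}
We write $S_*$ for the set of all such points $x_*$, and assume that $S_*\neq\emptyset$.

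Bello Cruz and D\'iaz Mill\'an \cite{BD} proposed a method for \eqref{problem} that evaluates the operators $T_i$ one at a time, uses no resolvents, and projects onto halfspaces instead of $C$. It builds on the averaging of Bruck \cite{Bruck}, the relaxed projections of Fukushima \cite{Fuk} and of Bello Cruz and Iusem \cite{BI}, and the incremental steps of Nedi\'c and Bertsekas \cite{NB}. The method produces points $z^k$ and their weighted averages $x^k$. The main result, \cite[Theorem 3.6]{BD}, is that $(x^k)_{k\in\NN}$ converges weakly to the strong limit of $(P_{S_*}(z^k))_{k\in\NN}$.

The proof in \cite{BD} establishes, by separate estimates, that $(z^k)_{k\in\NN}$ is quasi-Fej\'er convergent to $S_*$, that $\dist(x^k,C)\to0$, and that the weak cluster points of the averages satisfy Minty's inequality. It ends in the manner of the classical ergodic theorems \cite{Bai,Bruck}: a quoted lemma gives the convergence of $P_{S_*}(z^k)$, and a further averaging argument identifies the limit with each cluster point. A quicker known route for methods of this kind is to test the iteration on the graph of a maximal monotone sum and then apply the Opial--Passty lemma; see Passty \cite{Pas} and, for sums containing a normal cone, \cite{ACP,BoC}. That route gives weak convergence to some solution, but it does not give the convergence of $P_{S_*}(z^k)$.

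We borrow from \cite{Pas,ACP,BoC} the idea of treating the normal cone as one more summand. This merges the estimates of \cite{BD} into a single inequality. We then reverse the classical ending: we fix a weak cluster point $\bar x$ of the averages and prove directly that $P_{S_*}(z^k)\to\bar x$. This one step shows that the projections converge, that the cluster point is unique, and that the two limits agree. Its basic computation, the expansion of a squared distance around a weak limit, is familiar from Opial \cite{Opi} and from the theory of asymptotic centers; see \cite{PS,AB1}. Our contribution is this arrangement of the proof, together with a choice of test points near $\bar x$ that makes the error terms uniform. The same choice closes a gap in the original argument.

Section \ref{prelim} lists the classical facts that we use. Section \ref{algo} recalls the method and its hypotheses, and the proof is in Subsection \ref{conv}. Section \ref{remarks} compares the two proofs and explains the gap with an example.

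\section{Preliminary Results}\label{prelim}

We begin with the two basic properties of projections.

\begin{lemma}\label{proj}
Let $S\subseteq\HH$ be nonempty, closed and convex, and let $x,y\in\HH$.
\begin{itemize}
\item[{\bf (a)}] $\|P_S(x)-P_S(y)\|\le\|x-y\|$.
\item[{\bf (b)}] $\la s-P_S(x),x-P_S(x)\ra\le0$ for every $s\in S$.
\end{itemize}
\end{lemma}
\begin{proof}
See \cite[Chapters 3 and 4]{BC}.
\end{proof}

We also use two classical theorems of Rockafellar. The first is already invoked in \cite{BD} for the maximality of $T$, and the second is a consequence of the uniform boundedness principle.

\begin{lemma}\label{rock}
Let $B:\HH\rightrightarrows\HH$ be maximal monotone with $\dom(B)=\HH$.
\begin{itemize}
\item[{\bf (a)}] If $B'$ is maximal monotone, then so is $B+B'$.
\item[{\bf (b)}] Every point of $\HH$ has a neighborhood whose image under $B$ is bounded.
\end{itemize}
\end{lemma}
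\begin{proof}
See \cite[Theorem 1]{R70} for (a) and \cite[Theorem 1]{R69} for (b).
\end{proof}

The normal cone to $C$ is $N_C(x):=\{v\in\HH:\la v,y-x\ra\le0\ \ \forall y\in C\}$ for $x\in C$, and is empty for $x\notin C$. It is maximal monotone \cite[Chapter 20]{BC}, so $m$ applications of Lemma \ref{rock}(a) show that
$$A:=N_C+T_1+\cdots+T_m$$
is maximal monotone. Problem \eqref{problem} says exactly that $0\in A(x_*)$. By the definition of maximal monotonicity,
\begin{equation}\label{sol}
S_*=\{\bar x\in\HH:\ \la v,\bar x-x\ra\le0\ \ \text{for all }(x,v)\in\Gr(A)\}.
\end{equation}
In particular, $S_*$ is closed and convex. Finally, by Lemma \ref{rock}(b), the function
$$L(x):=\sum_{i=1}^m\sup\{\|u\|:u\in T_i(x)\}$$
is finite, and is bounded on a neighborhood of each point.

\section{The Relaxed-Projection Splitting Algorithm}\label{algo}

We now recall the method of \cite{BD}. An infeasible iterate is first moved close to $C$ by the following procedure.

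\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
{\bf Inner Loop}$(z,\theta,\alpha)${\bf .} Put $y^0:=z$. For $j=0,1,\ldots$, choose $g^j\in\partial c(y^j)$ and let
\begin{align*}
D_j&:=\{x\in\HH: c(y^j)+\la g^j,x-y^j\ra\le0\},\\
W_j&:=\{x\in\HH: \la x-y^j,y^0-y^j\ra\le0\},\\
y^{j+1}&:=P_{D_j\cap W_j}(y^0).
\end{align*}
At the first $j$ for which $\dist(y^{j+1},C)\le\theta\alpha$, stop and return $(y^{j+1},D_j)$.
\end{minipage}}\end{center}

The outer iteration depends on a constant $\theta>0$ and on positive stepsizes $(\alpha_k)_{k\in\NN}$, with partial sums $\sigma_k:=\alpha_0+\cdots+\alpha_k$.

\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
{\bf Algorithm A.}

\smallskip
{\bf Initialization Step.} Choose $z^0=x^0\in\HH$.

\smallskip
{\bf Iterative Step.} If $z^k\notin C$, let $(z_0^k,C_k)$ be the output of {\bf Inner Loop}$(z^k,\theta,\alpha_k)$. If $z^k\in C$, let $z_0^k:=z^k$ and $C_k:=\{x\in\HH:\la g,x-z^k\ra\le0\}$ for some $g\in\partial c^+(z^k)$, where $c^+:=\max\{0,c\}$. For $i=1,\ldots,m$, choose $u_i^k\in T_i(z_{i-1}^k)$ and let
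$$z_i^k:=P_{C_k}\bigl(z_{i-1}^k-\alpha_ku_i^k\bigr).$$
Finish with
$$z^{k+1}:=z_m^k,\qquad x^{k+1}:=\Bigl(1-\frac{\alpha_k}{\sigma_k}\Bigr)x^k+\frac{\alpha_k}{\sigma_k}z^{k+1}.$$
\end{minipage}}\end{center}

With $\sigma_{-1}:=0$, the last formula reads $\sigma_kx^{k+1}=\sigma_{k-1}x^k+\alpha_kz^{k+1}$. Therefore
\begin{equation}\label{avg}
x^n=\frac1{\sigma_{n-1}}\sum_{j=0}^{n-1}\alpha_jz^{j+1}\qquad(n\ge1).
\end{equation}

The following hypotheses are those of \cite{BD}, and they remain in force from here on.

\begin{itemize}
\item[(H1)] The operator $\partial c$ maps bounded sets to bounded sets.
\item[(H2)] With $\eta_k:=\max\{1,\|u_1^k\|,\ldots,\|u_m^k\|\}$, one has $\sum_{k=0}^\infty\alpha_k=\infty$ and $\sum_{k=0}^\infty(\eta_k\alpha_k)^2<\infty$.
\end{itemize}
We abbreviate $\beta_k:=\eta_k\alpha_k\ge\alpha_k$ and $\rho_k:=\sum_{j\ge k}\beta_j^2$. By (H2), $\sigma_k\to\infty$ and $\rho_k\to0$.

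\subsection{Convergence Analysis}\label{conv}

We first check that the algorithm is well defined, and record the three properties of $(z_0^k,C_k)$ that matter. The argument is the usual one for Haugazeau-type methods; see \cite{BC01}.

\begin{proposition}\label{inner}
{\bf Inner Loop} stops after finitely many steps. For every $k$,
\begin{itemize}
\item[{\bf (a)}] $C\subseteq C_k$ and $z_0^k\in C_k$;
\item[{\bf (b)}] $\|z_0^k-x\|\le\|z^k-x\|$ for all $x\in C$;
\item[{\bf (c)}] $\dist(z_0^k,C)\le\theta\alpha_k$.
\end{itemize}
\end{proposition}

\begin{proof}
If $z^k\in C$, the subgradient inequality for $c^+$ gives $C\subseteq C_k$, and the rest is clear.

Otherwise the loop runs from $y^0=z^k$. The subgradient inequality gives $C\subseteq D_j$. Also $W_0=\HH$, and $D_j\cap W_j\subseteq W_{j+1}$ by Lemma \ref{proj}(b). By induction, $C\subseteq D_j\cap W_j$, so each projection exists. The definition of $W_j$ gives
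\begin{equation}\label{W}
\|x-y^j\|^2+\|y^j-y^0\|^2\le\|x-y^0\|^2\qquad(x\in W_j).
\end{equation}
Thus (a), (b) and (c) hold as soon as the loop stops.

Suppose that it never stops. Taking $x\in C$ in \eqref{W} shows that $(y^j)_{j\in\NN}$ is bounded. Taking $x=y^{j+1}$ and summing then gives $\sum_j\|y^{j+1}-y^j\|^2<\infty$. Since $y^{j+1}\in D_j$, (H1) yields
$$c(y^j)\le\|g^j\|\,\|y^{j+1}-y^j\|\to0.$$
Let $y$ be the weak limit of a subsequence of $(y^j)_{j\in\NN}$. As $c$ is weakly lower semicontinuous, $y\in C$. Hence $y\in W_j$ for all $j$, that is, $\|y-y^j\|^2\le\la y-y^j,y-y^0\ra$. The right side tends to $0$ along the subsequence. This contradicts $\dist(y^j,C)>\theta\alpha_k$ for all $j\ge1$.
\end{proof}

The next inequality is the only estimate of the outer iteration that we need. It is the incremental estimate of \cite{NB,BD}, with the passage from $z^k$ to $z_0^k$ counted as a step for the operator $N_C$.

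\begin{proposition}\label{key}
Let $(x,v)\in\Gr(A)$ and $K(x,v):=m+2(m+\theta)(\|v\|+2L(x))$. For all $n>k\ge0$,
\begin{equation}\label{main}
\|z^n-x\|^2+2\sum_{j=k}^{n-1}\alpha_j\la v,z^{j+1}-x\ra\le\|z^k-x\|^2+K(x,v)\rho_k.
\end{equation}
\end{proposition}

\begin{proof}
Note that $x\in C$. Write $v=v_0+v_1+\cdots+v_m$ with $v_0\in N_C(x)$ and $v_i\in T_i(x)$ for $i\ge1$. Then $\sum_{i=0}^m\|v_i\|\le\|v\|+2L(x)$. Fix $j$. Proposition \ref{inner}(b) and the definition of $N_C(x)$ give
\begin{equation}\label{step0}
\|z_0^j-x\|^2+2\alpha_j\la v_0,P_C(z_0^j)-x\ra\le\|z^j-x\|^2.
\end{equation}
For $1\le i\le m$ we have $\|z_i^j-x\|\le\|z_{i-1}^j-x-\alpha_ju_i^j\|$, by Lemma \ref{proj}(a) and $x\in C_j$. Squaring and using the monotonicity of $T_i$, we get
\begin{equation}\label{stepi}
\|z_i^j-x\|^2+2\alpha_j\la v_i,z_{i-1}^j-x\ra\le\|z_{i-1}^j-x\|^2+\beta_j^2.
\end{equation}
Since $z_{i-1}^j\in C_j$, Lemma \ref{proj}(a) also gives $\|z_i^j-z_{i-1}^j\|\le\beta_j$. Together with Proposition \ref{inner}(c), this places the points $P_C(z_0^j),z_0^j,\ldots,z_{m-1}^j$ within distance $(m+\theta)\beta_j$ of $z_m^j=z^{j+1}$. Replacing them by $z^{j+1}$ in the inner products of \eqref{step0} and \eqref{stepi} therefore changes the term containing $v_i$ by at most $2(m+\theta)\|v_i\|\beta_j^2$. Adding the $m+1$ inequalities, we obtain
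$$\|z^{j+1}-x\|^2+2\alpha_j\la v,z^{j+1}-x\ra\le\|z^j-x\|^2+K(x,v)\beta_j^2.$$
Now sum over $j=k,\ldots,n-1$.
\end{proof}

The case $k=0$ of \eqref{main} locates the cluster points of the averages.

\begin{theorem}\label{cluster}
The sequences $(z^k)_{k\in\NN}$ and $(x^k)_{k\in\NN}$ are bounded, and every weak cluster point of $(x^k)_{k\in\NN}$ lies in $S_*$.
\end{theorem}

\begin{proof}
Boundedness follows from \eqref{main} with $x\in S_*$, $v=0$ and $k=0$, and from \eqref{avg}. For an arbitrary $(x,v)\in\Gr(A)$, the same two formulas give
$$\la v,x^n-x\ra\le\frac{\|z^0-x\|^2+K(x,v)\rho_0}{2\sigma_{n-1}}\to0.$$
So every weak cluster point $\bar x$ satisfies $\la v,\bar x-x\ra\le0$, and $\bar x\in S_*$ by \eqref{sol}.
\end{proof}

The case $v=0$ of \eqref{main} now gives the main theorem of \cite{BD}.

\begin{theorem}\label{final}
The sequence $(P_{S_*}(z^k))_{k\in\NN}$ converges strongly to a point $x_*\in S_*$, and $(x^k)_{k\in\NN}$ converges weakly to the same point.
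\end{theorem}

\begin{proof}
Let $\bar x$ be any weak cluster point of $(x^k)_{k\in\NN}$; by Theorem \ref{cluster}, one exists and $\bar x\in S_*$. Put $p^k:=P_{S_*}(z^k)$. It is enough to prove that $p^k\to\bar x$ strongly. Indeed, $p^k$ does not depend on $\bar x$, so the bounded sequence $(x^k)_{k\in\NN}$ then has only one weak cluster point, namely $x_*:=\lim_kp^k$.

Put $d_k:=\|z^k-\bar x\|^2$. By \eqref{main}, $d_n\le d_k+K(\bar x,0)\rho_k$ for $n>k$. Hence $\limsup_nd_n\le\liminf_kd_k$, and $d_k$ tends to a finite limit $d$.

The sequence $(p^k)_{k\in\NN}$ is bounded by Lemma \ref{proj}(a), and $L$ is bounded near $\bar x$. We can therefore fix $t\in(0,1]$ and $M<\infty$ such that the points
$$q^k:=\bar x+t(p^k-\bar x)$$
satisfy $K(q^k,0)\le M$ for all $k$. Both $\bar x$ and $p^k$ lie in $S_*$ and in the closed ball of radius $\sqrt{d_k}$ about $z^k$. By convexity, so does $q^k$. Thus \eqref{main}, applied to $(q^k,0)$, gives for $n>k$
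\begin{equation}\label{expand}
d_n-2t\la z^n-\bar x,p^k-\bar x\ra+t^2\|p^k-\bar x\|^2=\|z^n-q^k\|^2\le d_k+M\rho_k.
\end{equation}
Keep $k$ fixed. Since $\sigma_n\to\infty$, the averaging in \eqref{avg} cannot decrease a lower limit. As $\bar x$ is a weak cluster point of the averages,
$$\liminf_{n\to\infty}\,\la z^n-\bar x,p^k-\bar x\ra\le\liminf_{n\to\infty}\,\la x^n-\bar x,p^k-\bar x\ra\le0.$$
Taking the upper limit in \eqref{expand} as $n\to\infty$, we conclude that
$$t^2\|p^k-\bar x\|^2\le d_k-d+M\rho_k.$$
The right side tends to $0$ as $k\to\infty$, so $p^k\to\bar x$.
\end{proof}

\section{Final Remarks}\label{remarks}

We close by indicating which parts of the original analysis have disappeared, and why the points $q^k$ were introduced. Statement numbers for \cite{BD} refer to the arXiv version.

Proposition \ref{key} takes the place of Propositions 3.2 and 3.3 of \cite{BD} and of the further estimate in the proof of Theorem 3.5 there. The proof that $\dist(x^k,C)\to0$ in \cite[Proposition 3.4]{BD} needs no counterpart, because feasibility is an elementary consequence of the inequalities in \eqref{sol}. To see this, take $x=P_C(\bar x)$, $u\in T(x)$ and $v=u+s(\bar x-x)$ with $s>0$. Then $\la u,\bar x-x\ra+s\|\bar x-x\|^2\le0$ for every $s>0$, which forces $\bar x=x\in C$. None of the results that \cite{BD} quotes on quasi-Fej\'er sequences or on the inner loop is assumed here, and the projections $p^k$ are never averaged.

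One of those quoted results needs a comment. In \cite{BD}, a sequence $(z^k)_{k\in\NN}$ is called quasi-Fej\'er convergent to $S$ if for each $x\in S$ there are summable $\delta_k\ge0$, \emph{which may depend on $x$}, with $\|z^{k+1}-x\|^2\le\|z^k-x\|^2+\delta_k$ for all large $k$. This is type III in the terminology of Combettes \cite{Com}. Lemma 2.3 of \cite{BD} asserts that $(P_S(z^k))_{k\in\NN}$ then converges strongly whenever $S$ is closed and convex. The assertion is true in finite dimension \cite[Corollary 3.9]{AB1}, but not in general. The following example is a variation on those given by Arakcheev and Bauschke for related classes of sequences; see \cite[Example 2.15]{AB1} and \cite[Example 3.19]{AB2}.

\begin{example}
Let $\HH=\ell_2(\NN)$, with unit vectors $e^k$, and let $S:=\{x\in\HH:\sum_i|x_i|\le1\}$. This set is convex, and it is closed by Fatou's lemma. For $x\in S$,
$$\|e^{k+1}-x\|^2-\|e^k-x\|^2=2(x_k-x_{k+1})\le2|x_k|+2|x_{k+1}|,$$
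and the right side is summable. So $(e^k)_{k\in\NN}$ is quasi-Fej\'er convergent to $S$. However, $P_S(e^k)=e^k$ does not converge strongly.
\end{example}

The errors in \cite[Proposition 3.3]{BD} do depend on the solution, through the size of the operators $T_i$ at that point. In infinite dimension these operators need not be bounded on bounded sets, so no bound on $K(p^k,0)$ is available in advance. Moving the test point from $p^k$ to $q^k$ costs only the factor $t^2$, and it makes local boundedness sufficient. The theorem of \cite{BD} therefore holds exactly as stated, with no additional assumption on the operators.

Finally, (H1) and the particular form of the inner loop were used only in Proposition \ref{inner}. Theorem \ref{final} thus remains valid for any rule that produces points $z_0^k$ and closed convex sets $C_k$ with properties (a)--(c) of that proposition.

\begin{thebibliography}{99}

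\bibitem{AB1} A. Arakcheev and H.H. Bauschke. On Opial's lemma. arXiv:2503.22004, 2025.

\bibitem{AB2} A. Arakcheev and H.H. Bauschke. Fej\'er and Fej\'er* monotonicity: new results and limiting examples. arXiv:2512.17039, 2025.

\bibitem{ACP} H. Attouch, M.-O. Czarnecki and J. Peypouquet. Prox-penalization and splitting methods for constrained variational problems. \emph{SIAM J. Optim.} 21 (2011), 149--173.

\bibitem{Bai} J.-B. Baillon. Un th\'eor\`eme de type ergodique pour les contractions non lin\'eaires dans un espace de Hilbert. \emph{C. R. Acad. Sci. Paris S\'er. A} 280 (1975), 1511--1514.

\bibitem{BC01} H.H. Bauschke and P.L. Combettes. A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces. \emph{Math. Oper. Res.} 26 (2001), 248--264.

\bibitem{BC} H.H. Bauschke and P.L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.

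\bibitem{BD} J.Y. Bello Cruz and R. D\'iaz Mill\'an. A relaxed-projection splitting algorithm for variational inequalities in Hilbert spaces. \emph{J. Global Optim.} 65 (2016), 597--614. arXiv:1312.3921.

\bibitem{BI} J.Y. Bello Cruz and A.N. Iusem. An explicit algorithm for monotone variational inequalities. \emph{Optimization} 61 (2012), 855--871.

\bibitem{BoC} R.I. Bo\c{t} and E.R. Csetnek. Forward-backward and Tseng's type penalty schemes for monotone inclusion problems. \emph{Set-Valued Var. Anal.} 22 (2014), 313--331. arXiv:1306.0352.

\bibitem{Bruck} R.E. Bruck. On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. \emph{J. Math. Anal. Appl.} 61 (1977), 159--164.

\bibitem{Com} P.L. Combettes. Quasi-Fej\'erian analysis of some optimization algorithms. In \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}, Elsevier, 2001, 115--152.

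\bibitem{Fuk} M. Fukushima. A relaxed projection method for variational inequalities. \emph{Math. Program.} 35 (1986), 58--70.

\bibitem{NB} A. Nedi\'c and D.P. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. \emph{SIAM J. Optim.} 12 (2001), 109--138.

\bibitem{Opi} Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. \emph{Bull. Amer. Math. Soc.} 73 (1967), 591--597.

\bibitem{Pas} G.B. Passty. Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. \emph{J. Math. Anal. Appl.} 72 (1979), 383--390.

\bibitem{PS} J. Peypouquet and S. Sorin. Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. \emph{J. Convex Anal.} 17 (2010), 1113--1163. arXiv:0905.1270.

\bibitem{R69} R.T. Rockafellar. Local boundedness of nonlinear, monotone operators. \emph{Michigan Math. J.} 16 (1969), 397--407.

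\bibitem{R70} R.T. Rockafellar. On the maximality of sums of nonlinear monotone operators. \emph{Trans. Amer. Math. Soc.} 149 (1970), 75--88.

\end{thebibliography}

\end{document}
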